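# Composition Costs More Than Addition: The Optimal Layerwise Bound for Non-Expanding Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large the estimation error of a depth-$k$ network can be when only the entropy of one layer is known. For non-expanding layers with a bounded entropy integral, the layerwise covering bound of Sonoda, Hashimoto, Ishikawa, and Ikeda gives $k^{3/2}/\sqrt n$. We show that this is optimal on general metric spaces, and we find the optimal bound on convex subsets of a Hilbert space. It is $k\sqrt{\log k}/\sqrt n$ when the layer class is covered uniformly, and $k\log k/\sqrt n$ when it is covered sample by sample. The constants depend on neither the dimension nor the sample size, and the lower bounds hold for the excess risk of every learning algorithm. In particular, the complexity of a composition can exceed the sum of the entropy integrals of its layers by an unbounded factor. The upper bounds come from a chain rule for Gaussian width. Both logarithms are attained by one layer class, which amplifies a stored message at about $\log k$ scales simultaneously.

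## 1 Introduction

A deep network is usually analyzed one layer at a time. To approximate $k$ non-expanding layers within $\varepsilon$, one approximates each within $\varepsilon/k$ and multiplies the covering numbers. The resulting bound is $k^{3/2}$ times the entropy integral of one layer. If the layers were added instead of composed, the factor would be $k$. This paper determines the true factor.

**The model.** We use the state-transition model of Sonoda et al. (2025). Hidden layers form a class $F$ of self-maps of a metric space $\mathcal X$. We write $F^k$ for the compositions of exactly $k$ layers and $B(k,F)$ for those of at most $k$. With a class $H$ of output layers, the hypothesis class is $\mathcal H_k=H\circ B(k,F)$.

**Message and evidence.** In Euclidean geometry, composition costs a logarithm more than addition. Three results make this precise.

1. (Section 3.) Under three hypotheses on one layer, and in two geometries, we determine the worst-case estimation error up to constants (Theorem 1).
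2. (Section 4.) The Gaussian width of a composition is at most the sum of the layers' entropy integrals times $O(\sqrt{\log k})$ for uniform covers, or $O(\log k)$ for empirical covers (Theorem 2).
3. (Section 5.) One construction attains both factors (Theorem 3).

**Background and position.** Sonoda et al. show that their layerwise bound is essentially attained, in the uniform distance, by expanding layers with memory. They give no matching example for non-expanding layers. Their converse concerns the complexity of the class and does not address every algorithm.

The factor $k^{3/2}$ also appears in Bartlett et al. (2017), who cover each layer on the sample it receives. Wei and Ma (2020) obtain a plain sum over layers, but relative to a margin that can be smaller than the output margin by $\sqrt k$. The chain rule of Maurer (2016), with its Bernoulli analogue by Chu and Raginsky (2023), uses a different one-layer quantity and loses a constant factor at every layer.

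**Relation to compression and information theory.** Daniely and Granot (2019) and Shamir (2026) compress norm-bounded networks with unbiased random estimates. In Shamir's argument, squared errors add along non-expanding layers. That principle suggests a gain of roughly $\sqrt k$ in Euclidean space, and we do not claim it as ours. Our contribution is the exact factor for arbitrary layer classes, including the proof that it exceeds $k$. To our knowledge both are new.

Bounding a width by mutual informations at many scales follows Asadi et al. (2018); see also Liu (2025) and Zadik (2026). Paying information to remove a correlation is the idea behind the pinning arguments of Montanari (2008) and Raghavendra and Tan (2012).

**Roadmap.** Section 2 gives the setting, Sections 3–5 state the results, and Section 6 recomputes the balancing depths. The proofs are in Appendices A–C.

## 2 Setting

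**Learning problem.** The learner sees $n$ i.i.d. labelled examples with inputs $S=(X_1,\dots,X_n)$. The loss takes values in $[0,1]$ and is $1$-Lipschitz in the prediction, and $\mathcal L$ denotes the risk. A learning algorithm may be randomized and may return a predictor outside $\mathcal H_k$.

**Distances and complexity.** Put
$$d_\infty(f,g)=\sup_x d(f(x),g(x)),\qquad d_S(f,g)^2=\frac1n\sum_i d(f(X_i),g(X_i))^2.$$
Covering numbers $N$ use closed balls with arbitrary maps as centres. The *uniform* and *empirical entropies* of one layer are
$$\mathsf H_{\rm unif}(F,\delta)=\log N(F,d_\infty,\delta),\qquad \mathsf H_{\rm emp}(F,\delta)=\sup_S\log N(F,d_S,\delta),$$
where $S$ ranges over all finite samples. The integrals $\int_0^\infty\sqrt{\mathsf H(F,\delta)}\,d\delta$ are denoted $\mathsf V_{\rm unif}(F)$ and $\mathsf V_{\rm emp}(F)$. Always $\mathsf V_{\rm emp}\le\mathsf V_{\rm unif}$.

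The Rademacher complexity is $\hat{\mathfrak R}_S(G)=\mathbb E\sup_{g\in G}n^{-1}\sum_i\sigma_ig(X_i)$. Call $\mathcal X$ *Hilbertian* if it is a convex subset of a real Hilbert space. The *Gaussian width* of a class $A$ of maps into such a space is
$$\mathfrak G_S(A)=\mathbb E\sup_{f\in A}\frac1{\sqrt n}\sum_i\langle g_i,f(X_i)\rangle,$$
with independent standard (isonormal) Gaussians $g_i$. For infinite classes, expected suprema are taken as suprema over finite subclasses. The letters $c,C$ denote positive constants, universal except for a dependence on the exponent $q$ below.

**Standing assumptions.**

**Assumption 1 (Non-expanding layers).** The state space has diameter at most $1$, and every map in $F$ is $1$-Lipschitz.

**Assumption 2 (Output layer).** For compositions $f,g$ of layers and $t>0$, the variables $Z_f=\sup_{h\in H}n^{-1}\sum_i\sigma_ih(f(X_i))$ satisfy
$$\mathbb P(|Z_f-Z_g|>t)\le2\exp\Bigl(-\frac{nt^2}{2L_H^2d_S(f,g)^2}\Bigr).$$
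This is Assumption 2 of Sonoda et al. A single $1$-Lipschitz output layer satisfies it with $L_H=1$ and $\hat{\mathfrak R}_S(H)=0$.

## 3 The optimal cost of depth, given one layer

**Theorem 1 (Optimal profiles).** Fix a row and a column of the table, and let $\Phi(k)$ be the entry.

| Hypothesis on one layer | Any metric space | Hilbertian space |
|---|---|---|
| $\mathsf V_{\rm unif}(F)\le1$ | $k^{3/2}$ | $k\sqrt{\log k}$ |
| $\mathsf V_{\rm emp}(F)\le1$ | $k^{3/2}$ | $k\log k$ |
| $\mathsf H_{\rm unif}(F,\delta)\le\delta^{-q}$, $0<q<2$ | $k^{(1+q)/2}$ | $k^{(2+q)/4}$ |

(i) (Upper bound.) Under Assumptions 1 and 2 and the hypotheses of the row and column, for every $k\ge2$ and every sample,
$$\hat{\mathfrak R}_S(\mathcal H_k)\le\hat{\mathfrak R}_S(H)+CL_H\frac{\Phi(k)}{\sqrt n}.$$

(ii) (Lower bound.) For every sufficiently large $k$ there are a state space and a finite class $F$ satisfying these hypotheses, a single $1$-Lipschitz output layer $h$, and a loss, with the following property. For every $n\ge k^3$ and every learning algorithm $\hat h$, some distribution gives
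$$\mathbb E\,\mathcal L[\hat h]-\min_{\varphi\in\mathcal H_k}\mathcal L[\varphi]\ge c\frac{\Phi(k)}{\sqrt n}.$$
Moreover, some sample of size $n$ has $\hat{\mathfrak R}_S(h\circ F^k)\ge c\,\Phi(k)/\sqrt n$.

**Reading the theorem.** The metric column is what layerwise covering gives. Its last entry is the rate stated in Theorem 2 of Sonoda et al. That rate is therefore optimal in the generality in which it is stated, already on convex subsets of $\ell_1$. On a Euclidean cube or ball it improves by a power of $k$, and the Hilbertian column gives the limit of any dimension-free improvement.

The classes in (ii) depend on $k$. Fixing the class does not lead to a better general rate.

**Corollary 1 (One class for all depths).** Let $\Phi$ be one of the first two Hilbertian entries, and let $\varepsilon_k\to0$. There are one class $F$ satisfying the corresponding hypotheses and one $1$-Lipschitz $h$ such that, for infinitely many $k$,
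$$\sup_{n,S}\sqrt n\,\hat{\mathfrak R}_S(h\circ B(k,F))\ge\varepsilon_k\Phi(k).$$

## 4 A chain rule with a logarithmic loss

The first two Hilbertian entries come from an inequality that needs neither a bounded state space nor identical layers.

**Theorem 2 (Chain rule).** Let $F_j$ be a class of $\Lambda_j$-Lipschitz self-maps of a Hilbertian space, with $\Lambda_j>0$. Put $w_j=\Lambda_{j+1}\cdots\Lambda_k$. For every sample,
$$\mathfrak G_S(F_k\circ\cdots\circ F_1)\le C\sqrt{\log 2k}\,\sum_{j=1}^kw_j\mathsf V_{\rm unif}(F_j),$$
$$\mathfrak G_S(F_k\circ\cdots\circ F_1)\le C\log(2k)\sum_{j=1}^kw_j\mathsf V_{\rm emp}(F_j).$$

**Reading the theorem.** For classes of translations the widths add, and Dudley's inequality gives these bounds without logarithms.

In general, we follow the random composition that attains the width and describe its hidden state at all resolutions at once. A new layer can appreciably enlarge the error of the description only if it is correlated with that error. In that case, partial information about the layer also improves the description. Each scale of a layer interacts in this way with about $\log k$ resolutions. For uniform covers these resolutions share one information budget, which produces the square root.

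## 5 A layer class that pays the logarithm

**Theorem 3 (Simultaneous amplification).** Let $k\ge2^{21}$ and $L=\lfloor\log_{32}(k/2)\rfloor$. Let $B\ge4L$ be an integer, and put $b_\ell=16^\ell B/2$. There are a finite class $F$ of non-expanding self-maps of a Euclidean ball of diameter $1/2$, and a point $y^0$, such that:

(i) $\mathsf V_{\rm unif}(F)\le C\sqrt{LB}/k$ and $\mathsf V_{\rm emp}(F)\le C\sqrt B/k$;

(ii) for some $c_1\in[c,1]$, the set $F^k(y^0)$ contains an isometric copy of the orthogonal product
$$\prod_{\ell=1}^L\{c_14^{-\ell}e_v:1\le v\le2^{b_\ell}\},$$
where the $e_v$ are standard basis vectors.

The maximum of $2^b$ independent standard Gaussians has mean at least $c\sqrt b$. The product in (ii) therefore has width at least $cL\sqrt B$. Thus the same class attains both inequalities of Theorem 2.

**The mechanism.** A layer is indexed by a command of $L$ letters, one for each scale. If it simply wrote all these letters into the state, different layers would be too far apart. Instead, the state holds a small key that already determines the letters, and the layer copies them from the key.

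Copying expands distances, so the layer compensates by shrinking the key. The command exempts the keys that agree with it from this shrinking. Correct commands then amplify the key at all scales, although at any given state the command has an appreciable effect at only a bounded number of scales.

## 6 Balancing against the bias

**Corollary 2 (Balancing depths).** Suppose that the state space is Hilbertian, Assumptions 1 and 2 hold, and the approximation error is $O(k^{-\beta})$. The sum of the approximation error and the depth-dependent estimation term is then

- $O((\log n/n)^{\beta/(2\beta+2)})$ at $k\asymp(n/\log n)^{1/(2\beta+2)}$, if $\mathsf V_{\rm unif}(F)\le1$;
- $O(n^{-\beta/(2\beta+1+q/2)})$ at $k\asymp n^{1/(2\beta+1+q/2)}$, if $\mathsf H_{\rm unif}(F,\delta)\le\delta^{-q}$ with $0<q<2$.

This follows by substitution in Theorem 1(i). The corresponding metric entries give $n^{-\beta/(2\beta+3)}$ and $n^{-\beta/(2\beta+1+q)}$. The same sample thus justifies polynomially more layers. We do not claim that these balanced rates are minimax for a given target class.

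## 7 Conclusion

Given the entropy integral of one non-expanding layer, the worst-case cost of depth is $k^{3/2}$ on metric spaces. On Hilbertian spaces it is $k\sqrt{\log k}$ or $k\log k$, according to how the layer is covered. The extremal examples have high dimension and use purpose-built layers and losses. Particular architectures may do better, but a proof of that must use more than their Lipschitz constants and entropy integrals.

## Guide to the appendix

Appendix A proves Theorem 2. Appendix B, which is independent of it, proves Theorem 3. Appendix C derives Theorem 1 and Corollary 1.

We write $\operatorname{clip}(t)=\min\{1,\max\{0,t\}\}$ and use three classical facts.

- (Kirszbraun.) A $1$-Lipschitz map from a subset of a Euclidean space into a Euclidean space has a $1$-Lipschitz extension to the whole space.
- (McShane.) The same holds for real-valued functions on subsets of any metric space.
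- (Reed–Solomon.) Over a field with $Q\ge m$ elements there is a code of length $m$ with $Q^{\lceil m/2\rceil}$ words, containing all constant words, in which distinct words differ in more than $m/2$ positions.

## A The chain rule

### A.1 Statement

**Proposition 1.** Let $\mathcal X_0,\dots,\mathcal X_k$ be Hilbertian, and let $F_j$ be a finite class of non-expanding maps $\mathcal X_{j-1}\to\mathcal X_j$. Let $(\mathsf H,\alpha)$ be $(\mathsf H_{\rm unif},\frac12)$ or $(\mathsf H_{\rm emp},1)$. Put
$$K=\lceil\log_2(k+1)\rceil,\qquad K_m=\min\{m+1,K\},\qquad\Psi_j(t)=\inf_{\delta>0}\Bigl\{\frac{\mathsf H(F_j,\delta)}t+t\delta^2\Bigr\}.$$
If $F_k\circ\cdots\circ F_1$ has $d_S$-diameter $D$, then for every $s>0$,
$$\mathfrak G_S(F_k\circ\cdots\circ F_1)\le\frac{sD^2}2+C\sum_{j=1}^k\sum_{m\ge0}K_m^\alpha\,\Psi_j(2^ms).$$

Regard a sample as one point of the convex set $\mathcal X_j^n$, with norm $|x|^2=n^{-1}\sum_i|x_i|^2$. Layers act coordinatewise and remain non-expanding.

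Let $g$ be a standard Gaussian vector in the finite-dimensional span of the possible final states. Let $W=(f_1,\dots,f_k)$ maximize $\langle g,f_k\circ\cdots\circ f_1(S)\rangle$, with ties broken in a fixed order. Put $Y_j=f_j\circ\cdots\circ f_1(S)$. The width equals $\mathbb E\langle g,Y_k\rangle$.

We write $\|Z\|^2=\mathbb E|Z|^2$, $s_\ell=2^\ell s$, and $I$ for mutual information.

### A.2 Descriptions and their cost

Fix an integer $J\ge0$. A *description* $U$ is a sequence of finitely valued random variables $U_0,\dots,U_J$, each a function of the next, which is conditionally independent of $g$ given $W$. We set $U_{J+1}=(U_J,W)$. For a vector $Y$ that is a function of $W$, define
$$\operatorname{cost}(U,Y)=\sum_{\ell=0}^J\Bigl(\frac{I(W;U_\ell)}{s_\ell}+s_\ell\bigl\|Y-\mathbb E[Y\mid U_\ell]\bigr\|^2\Bigr).$$

**Lemma 1 (Cost bounds width).** For every description,
$$\mathbb E\langle g,Y_k\rangle\le\operatorname{cost}(U,Y_k)+\frac{sD^2}2+\frac{I(W;W)}{s_{J+1}}.$$

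*Proof.* A law with mean $\mu$ has relative entropy at least $|\mu|^2/2$ with respect to the standard Gaussian. With data processing, this gives
$$\|\mathbb E[g\mid U_\ell]\|^2\le2I(g;U_\ell)\le2I(W;U_\ell).$$
Hence every function $Z$ of $U_\ell$ satisfies
$$\mathbb E\langle g,Z\rangle\le\sqrt{2I(W;U_\ell)}\,\|Z\|\le\frac{I(W;U_\ell)}{s_\ell}+\frac{s_\ell}2\|Z\|^2.$$
Apply this to $\mathbb E[Y_k\mid U_0]-\mathbb EY_k$, whose norm is at most $D$. Apply it also, for $1\le\ell\le J+1$, to $\mathbb E[Y_k\mid U_\ell]-\mathbb E[Y_k\mid U_{\ell-1}]$, whose norm is at most $\|Y_k-\mathbb E[Y_k\mid U_{\ell-1}]\|$. These vectors sum to $Y_k-\mathbb EY_k$. ∎

For a description $V$, a function $Y'$ of $W$, and a finitely valued random variable $\xi$, put
$$\Delta_i=\mathbb E[Y'\mid V_{i+1}]-\mathbb E[Y'\mid V_i],\qquad\rho_i(\xi)=\|\mathbb E[\Delta_i\mid V_i,\xi]\|,\qquad I_i(\xi)=I(\xi;V_{i+1}\mid V_i).$$

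**Lemma 2 (Correlation improves a description).** For any finitely valued $\xi_0,\dots,\xi_J$ there is a description $U'$ with
$$\operatorname{cost}(U',Y')\le\operatorname{cost}(V,Y')-\sum_{i=0}^J\Bigl(s_i\rho_i(\xi_i)^2-\frac{I_i(\xi_i)}{s_i}\Bigr).$$

*Proof.* Using fresh independent randomness for each $i$, draw $\tilde\xi_i$ from the conditional law of $\xi_i$ given $V_{i+1}$. Then $U'_i=(V_i,\tilde\xi_0,\dots,\tilde\xi_i)$ defines a description.

The variables $\tilde\xi_0,\dots,\tilde\xi_{i-1}$ are randomized functions of $V_i$, so they add no information about $W$ to $(V_i,\tilde\xi_i)$. Also, $\tilde\xi_i$ is independent of $W$ given $V_{i+1}$, and $(V_{i+1},\tilde\xi_i)$ has the law of $(V_{i+1},\xi_i)$. Therefore
$$I(W;U'_i)=I(W;V_i)+I(W;\tilde\xi_i\mid V_i)\le I(W;V_i)+I_i(\xi_i).$$

Let $R_i=Y'-\mathbb E[Y'\mid V_i]$. Since $\mathbb E[R_i\mid V_{i+1},\tilde\xi_i]=\Delta_i$, the same equality of laws gives $\|\mathbb E[R_i\mid V_i,\tilde\xi_i]\|=\rho_i(\xi_i)$. By Pythagoras,
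$$\|Y'-\mathbb E[Y'\mid U'_i]\|^2\le\|R_i\|^2-\rho_i(\xi_i)^2.$$
Sum the two estimates with their weights. ∎

### A.3 Passing through one layer

**Lemma 3.** Fix $j$ and radii $\delta_m>0$, and put $u_m=\mathsf H(F_j,\delta_m)/s_m+s_m\delta_m^2$. For every description $U$ there is a description $U'$ with
$$\operatorname{cost}(U',Y_j)\le\Bigl(1+\frac1k\Bigr)\operatorname{cost}(U,Y_{j-1})+600\sum_{m\ge0}K_m^\alpha u_m.$$

*Proof.* Write $Y=Y_{j-1}$, $f=f_j$, and $Y'=f(Y)$. Put $c_\ell=\mathbb E[Y\mid U_\ell]$ and $\sigma_\ell=\|Y-c_\ell\|$. By convexity, $c_\ell$ is a sample in $\mathcal X_{j-1}$.

*Step 1: quantize the layer at the conditional means.* For each value of $c_\ell$ and each $m$, fix a $\delta_m$-cover of $F_j$ on that sample. Label its balls by positive integers at most $\exp\mathsf H(F_j,\delta_m)$. Let $a_{\ell,m}$ be the first label of a ball containing $f$, and let $p_{\ell,m}$ be the value of its centre at $c_\ell$. Then $p_{\ell,m}$ is a function of $(U_\ell,a_{\ell,m})$, and $|f(c_\ell)-p_{\ell,m}|\le\delta_m$.

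In the uniform case, use one $d_\infty$-cover for all samples. Then $a_{\ell,m}$ depends only on $f$ and $m$.

Put
$$v_{\ell,m}=p_{\ell,m+1}-p_{\ell,m},\qquad\xi_{\ell,m}=(a_{\ell,m},a_{\ell,m+1}),\qquad\bar u_m=u_m+u_{m+1}.$$
Then
$$|v_{\ell,m}|\le\delta_m+\delta_{m+1}\le\sqrt{2\bar u_m/s_m},\qquad\log\#\{\text{values of }\xi_{\ell,m}\}\le2s_m\bar u_m.\tag{1}$$

Define the description $V_\ell=(U_\ell,a_{0,0},\dots,a_{\ell,\ell})$. Its information terms exceed those of $U$ by at most
$$\sum_\ell\sum_{m\le\ell}\frac{\mathsf H(F_j,\delta_m)}{s_\ell}\le2\sum_mu_m.$$

*Step 2: isolate the correlations.* Let $R_\ell=Y'-\mathbb E[Y'\mid V_\ell]$. Since $p_{\ell,\ell}$ is a function of $V_\ell$, we have $\|R_\ell\|^2=\mathbb E\langle R_\ell,Y'-p_{\ell,\ell}\rangle$. Moreover,
$$Y'-p_{\ell,\ell}=\bigl(f(Y)-f(c_\ell)\bigr)+\bigl(f(c_\ell)-p_{\ell,\ell+K}\bigr)+\sum_{m=\ell}^{\ell+K-1}v_{\ell,m}.$$
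Put $\Xi_\ell=\sum_{m=\ell}^{\ell+K-1}\mathbb E\langle R_\ell,v_{\ell,m}\rangle$. Since $f$ is non-expanding, $\|R_\ell\|^2\le\|R_\ell\|(\sigma_\ell+\delta_{\ell+K})+\Xi_\ell$. Hence
$$\|R_\ell\|^2\le(\sigma_\ell+\delta_{\ell+K})^2+2\Xi_\ell\le\Bigl(1+\frac1k\Bigr)\sigma_\ell^2+(k+1)\delta_{\ell+K}^2+2\Xi_\ell.$$
As $(k+1)s_\ell\le s_{\ell+K}$, we obtain
$$\operatorname{cost}(V,Y')\le\Bigl(1+\frac1k\Bigr)\operatorname{cost}(U,Y)+3\sum_mu_m+2\sum_\ell s_\ell\Xi_\ell.\tag{2}$$

*Step 3: bound the correlations.* Let $\Gamma_i$ be the maximum of $s_i\rho_i(\xi)^2-I_i(\xi)/s_i$, where $\xi$ is either a constant or one of the finitely many $\xi_{\ell,m}$ with $0\le\ell\le J$ and $\ell\le m<\ell+K$. The constant shows that $\Gamma_i\ge0$. For all these $\xi$,
$$s_i\rho_i(\xi)\le\sqrt{I_i(\xi)}+\sqrt{s_i\Gamma_i}.$$

We have $R_\ell=\sum_{i=\ell}^J\Delta_i$. For $i\ge\ell$, the vector $v_{\ell,m}$ is a function of $(V_i,\xi_{\ell,m})$, so $\mathbb E\langle\Delta_i,v_{\ell,m}\rangle\le\rho_i(\xi_{\ell,m})\|v_{\ell,m}\|$. With (1), this gives
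$$2\sum_\ell s_\ell\Xi_\ell\le2\sum_{\ell=0}^J\sum_{m=\ell}^{\ell+K-1}\sum_{i=\ell}^J2^{\ell-i}\sqrt{\frac{2\bar u_m}{s_m}}\Bigl(\sqrt{I_i(\xi_{\ell,m})}+\sqrt{s_i\Gamma_i}\Bigr).\tag{3}$$

For the first term, fix $m$ and $d=i-\ell$. At most $K_m$ values of $\ell$ occur, and
$$\sum_\ell\sqrt{I_{\ell+d}(\xi_{\ell,m})}\le K_m^\alpha\sqrt{2s_m\bar u_m}.$$
In the empirical case this follows from (1) term by term. In the uniform case, $\xi_{\ell,m}$ is one variable $\xi$ for all $\ell$. The chain rule for information gives $\sum_iI_i(\xi)=I(\xi;V_{J+1}\mid V_0)\le2s_m\bar u_m$, and Cauchy–Schwarz applies. Summing over $d$ and $m$, the first term of (3) contributes at most $8\sum_mK_m^\alpha\bar u_m$.

In the second term, the summand equals $2^{-(i-\ell)/2}\,2^{-(m-\ell)/2}\sqrt{2\bar u_m\Gamma_i}$. Fix $i-\ell$ and $m-\ell$, apply Cauchy–Schwarz in $\ell$, and use $(1-2^{-1/2})^{-2}<12$. The contribution is at most
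$$24\Bigl(2\sum_m\bar u_m\Bigr)^{1/2}\Bigl(\sum_i\Gamma_i\Bigr)^{1/2}\le\sum_i\Gamma_i+288\sum_m\bar u_m.$$

*Step 4: cancel.* Lemma 2, applied to the maximizers defining the $\Gamma_i$, lowers the cost by $\sum_i\Gamma_i$. Since $\sum_mK_m^\alpha\bar u_m\le2\sum_mK_m^\alpha u_m$, what remains of (2) is the claim, with constant $3+16+576<600$. ∎

### A.4 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* The constant description has cost zero for $Y_0=S$. Apply Lemma 3 for $j=1,\dots,k$, and use $(1+1/k)^k\le e$. Apply Lemma 1, let $J\to\infty$, and take the infimum over the radii. ∎

*Proof of Theorem 2.* We may assume that the classes are finite. Replace $f\in F_j$ by $x\mapsto w_jf(x/w_{j-1})$. This is a non-expanding map from $w_{j-1}\mathcal X$ to $w_j\mathcal X$, and the entropy integrals of $F_j$ are multiplied by $w_j$. By Proposition 1 with $s\to0$, it suffices to prove
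$$\sum_m\Psi(s_m)\le8\int_0^\infty\sqrt{\mathsf H(\delta)}\,d\delta$$
for each class, whose index we omit.

Let $\delta(t)=\inf\{\delta>0:\sqrt{\mathsf H(\delta)}\le t\delta\}$. Then $\Psi(t)\le2t\delta(t)^2$. If $\delta<\delta(s_m)$, then $s_m<\sqrt{\mathsf H(\delta)}/\delta$. Summing a geometric series,
$$\sum_m\Psi(s_m)\le4\int_0^\infty\delta\sum_{m:\,\delta<\delta(s_m)}s_m\,d\delta\le8\int_0^\infty\sqrt{\mathsf H(\delta)}\,d\delta.\qquad∎$$

## B Simultaneous amplification

We first let the layers depend on time. A clock then merges them into one class.

### B.1 Keys, registers, and steps

Let $\mathbb A$ be the field with $Q=2^B\ge16^L$ elements, and note that $L\ge4$. For $1\le\ell\le L$, let $\mathcal C_\ell$ be a Reed–Solomon code of length $16^\ell$. It has $2^{b_\ell}$ words. A *message* is an element $w$ of $\prod_\ell\mathcal C_\ell$, and a *command* is an element $a$ of $\mathbb A^L$.

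A point of the Euclidean workspace $E$ consists of a *key* $\kappa_\ell\in\mathbb R^{\mathcal C_\ell}$ and a *register* $z_\ell\in(\mathbb R^{\mathbb A})^{16^\ell}$ for each level $\ell$. Let $x_T(w)$ be the point with keys $4^{-\ell}Te_{w_\ell}$ and zero registers.

Put $C_0=2^{16}$. A family of vectors $(u_a)$ indexed by commands is *local* if $u_a=u'_a+u''_a$, where $|u'_a|,|u''_a|\le C_0$ and:

- (a) $|u'_a-u'_b|\le C_04^{-\ell}$ whenever $a$ and $b$ share their first $\ell$ letters;
- (b) there is a word $\pi$ of length at most $L$ such that $u''_a=0$ unless $a$ begins with $\pi$, and $u''_a$ depends only on the first $|\pi|+20$ letters of $a$.

A *step* is a family of maps $f_a=f_\varnothing+u_a$ from $E$ to $E$ such that $f_\varnothing(0)=0$ and $(u_a(x))_a$ is local for every $x$. It is non-expanding if $f_\varnothing$ and all $f_a$ are. A single map fixing $0$ is a step with $u_a=0$.

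### B.2 Doubling every scale

**Lemma 4.** Let $T$ be a positive multiple of $16^L$. There are $T+1$ non-expanding steps such that, for every message $w$, suitable commands move $x_T(w)$ to $x_{2T}(w)$ through points of norm at most $3T$.

*Proof.* Put
$$r_\ell=4^{-\ell}T,\qquad\theta_\ell=16^\ell/T\le1,\qquad\eta=2^{16}/T\le1,\qquad M=2^{18}.$$
We define the maps on the set where $|\kappa_\ell|\le r_\ell$ for all $\ell$. They extend to $E$ by first projecting onto this convex set.

*Definition.* At time $t\in\{1,\dots,T\}$, the active position of level $\ell$ is $i_\ell=\lceil\theta_\ell t\rceil$. For $v\in\mathcal C_\ell$, let $\bar v$ be its letter at that position. Put
$$\chi_{\ell,v}=\operatorname{clip}(8\kappa_{\ell,v}/r_\ell-6),\qquad\chi_\ell=\sum_v\chi_{\ell,v}.$$
At most one term of the sum is nonzero, because $2(3/4)^2>1$.

Given a command $a$, let $P_\ell$ be the coordinate projection onto the codewords with $\bar v\ne a_\ell$. Define the gates $\omega_\ell$ by
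$$\rho_\ell=\max_{m\le\ell}\operatorname{dist}\bigl(\kappa_m,\{r_me_v:v\in\mathcal C_m,\ \bar v=a_m\}\bigr),\qquad\omega_\ell=\operatorname{clip}\Bigl(2-\frac{\rho_\ell}{Mr_\ell}\Bigr).$$
The map $f_a$ leaves the inactive register positions unchanged and acts at each level by
$$\kappa_\ell\mapsto(I-\eta\Pi_\ell)\kappa_\ell,\qquad\Pi_\ell=(1-\omega_\ell)I+\omega_\ell P_\ell,$$
$$z_{\ell,i_\ell}\mapsto(1-\theta_\ell)z_{\ell,i_\ell}+10\psi_\ell,\qquad\psi_\ell=\sum_v\chi_{\ell,v}e_{\bar v}+\omega_\ell(1-\chi_\ell)e_{a_\ell}.$$
The map $f_\varnothing$ is given by the same formulas with all gates equal to zero. It fixes $0$.

*Lipschitz constant.* Take two points, write $\Delta$ for differences, and put $\zeta_\ell=r_\ell|\Delta\omega_\ell|$. Each $r_\ell\omega_\ell$ is $1/M$-Lipschitz in $\kappa$.

If $\omega_\ell<1$, then $\rho_m\ge\rho_\ell>Mr_\ell\ge2Mr_m$ for all $m>\ell$, so all later gates vanish. Hence at most one gate lies strictly between $0$ and $1$. Along a segment, at almost every point, at most one gate therefore has a nonzero derivative. Integrating gives
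$$\sum_\ell\zeta_\ell\le|\Delta\kappa|/M.\tag{4}$$

Freeze the gates at their values at the first point, and put
$$q_\ell=\langle\Pi_\ell\Delta\kappa_\ell,\Delta\kappa_\ell\rangle=(1-\omega_\ell)|\Delta\kappa_\ell|^2+\omega_\ell|P_\ell\Delta\kappa_\ell|^2.$$
The vector $\psi_\ell$ is the convex combination, with weights $1-\omega_\ell$ and $\omega_\ell$, of
$$\sum_v\chi_{\ell,v}e_{\bar v}\qquad\text{and}\qquad e_{a_\ell}+\sum_{\bar v\ne a_\ell}\chi_{\ell,v}(e_{\bar v}-e_{a_\ell}).$$
At most two of the $\chi_{\ell,v}$ differ between the two points. These two vectors therefore change by at most $16|\Delta\kappa_\ell|/r_\ell$ and $16|P_\ell\Delta\kappa_\ell|/r_\ell$, respectively. Adding the change of the gate, we get
$$r_\ell|\Delta\psi_\ell|\le16\sqrt{q_\ell}+\zeta_\ell.$$
By convexity of the squared norm, the squared distance between the registers grows by at most
$$\frac{100}{\theta_\ell}|\Delta\psi_\ell|^2=\frac{100}Tr_\ell^2|\Delta\psi_\ell|^2\le\frac{100}T(512q_\ell+2\zeta_\ell^2)\le\eta q_\ell+\eta\zeta_\ell^2.$$

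Since $0\le\Pi_\ell\le I$ and $\eta\le1$, we have $|(I-\eta\Pi_\ell)\Delta\kappa_\ell|^2\le|\Delta\kappa_\ell|^2-\eta q_\ell$. The change of the gate adds a vector of norm at most $\eta\zeta_\ell$. So the squared distance between the keys grows by at most
$$-\eta q_\ell+2\eta|\Delta\kappa|\zeta_\ell+\eta\zeta_\ell^2.$$
The terms $\eta q_\ell$ cancel. By (4), the total growth is at most $4\eta|\Delta\kappa|^2/M=|\Delta\kappa|^2/T$. Thus $f_a$ is $\sqrt{1+1/T}$-Lipschitz. The same calculation covers $f_\varnothing$.

*Locality.* At level $\ell$, the difference $f_a-f_\varnothing$ has key part $\eta\omega_\ell(I-P_\ell)\kappa_\ell$ and register part $10\omega_\ell(1-\chi_\ell)e_{a_\ell}$. Both depend on the command only through $a_1,\dots,a_\ell$. Let $u'_a$ collect the key parts and $u''_a$ the register parts. The key part at level $\ell$ has norm at most $C_04^{-\ell}$, which gives $|u'_a|\le C_0$ and (a).

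If all $\chi_\ell$ equal $1$, then $u''_a=0$. Otherwise, let $p$ be the first level with $\chi_p<1$. All coordinates of $\kappa_p$ are below $7r_p/8$, so $\rho_\ell\ge r_p/8$ for $\ell\ge p$. This forces $\omega_\ell=0$ for $\ell\ge p+11$. Only the levels $p,\dots,p+10$ contribute, and $|u''_a|\le110$.

For $m<p$, exactly one $v$ has $\kappa_{m,v}\ge7r_m/8$. Put $\pi_m=\bar v$. If $a_m\ne\pi_m$ for some $m\le p-10$, then $\rho_p\ge7r_m/8\ge2Mr_p$, and $u''_a=0$. Thus (b) holds with $\pi=(\pi_1,\dots,\pi_{p-10})$, which is empty if $p\le10$.

*Amplification.* Start at $x_T(w)$ and always use the command $a_\ell=\bar w_\ell$. Then $\omega_\ell=\chi_\ell=1$ and $P_\ell\kappa_\ell=0$, so the keys never move. Position $i$ of register $\ell$ is active for $1/\theta_\ell$ consecutive times and ends at
$$\frac{10}{\theta_\ell}\bigl(1-(1-\theta_\ell)^{1/\theta_\ell}\bigr)e_{w_{\ell,i}}.$$
The coefficient is at least $6/\theta_\ell$. The final register $\ell$ therefore has norm at least $6r_\ell$. By the distance of the code, the registers of two different codewords are at least $6r_\ell$ apart.

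Put $\lambda=(1+1/T)^{-1/2}$, and replace each map $f$ at time $t$ by $x\mapsto\lambda^tf(\lambda^{1-t}x)$. The steps become non-expanding and stay local. The final states are multiplied by $\lambda^T>1/2$, so the norms and distances above remain at least $3r_\ell$.

The corresponding norms and distances for $x_{2T}(w)$ are $2r_\ell$ and $2\sqrt2\,r_\ell$. Hence the map that fixes $0$ and sends the final state of each $w$ to $x_{2T}(w)$ is non-expanding. Its Kirszbraun extension is the last step. ∎

### B.3 Proof of Theorem 3

*Writing the first key.* Let $T_0=16^L$ and start at $0$. For each level $\ell$ and position $i$, repeat the translation $z_{\ell,i}\mapsto z_{\ell,i}+e_{a_1}$ exactly $2T_0/16^\ell$ times. These are $2LT_0$ non-expanding steps, with $f_\varnothing=\mathrm{id}$, $u'_a=0$, and $\pi$ empty.

With $a_1=w_{\ell,i}$, they produce registers of norm $2\cdot4^{-\ell}T_0$, at least that far apart for different codewords. One Kirszbraun step fixing $0$ then reaches $x_{T_0}(w)$.

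Now apply Lemma 4 $L$ times. This reaches $x_R(w)$ with $R=32^L\in(k/64,k/2]$. The number of steps is
$$2LT_0+1+(2^L-1)T_0+L\le2R\le k.$$
Pad with identities to obtain exactly $k$ steps $f_{t,a}=f_{t,\varnothing}+u_{t,a}$. All points visited have norm at most $k$.

*The clock.* Let $A=2C_0k$. On $\mathbb R\oplus E$, define
$$g_{t,a}(\tau,x)=\bigl(\tau,\ f_{t,\varnothing}(x)+\operatorname{clip}(\tau/A)\,u_{t,a}(x)\bigr).$$
For fixed $\tau$, the second component is a convex combination of non-expanding maps. For fixed $x$, it is $1/k$-Lipschitz in $\tau$. So $g_{t,a}$ is $(1+1/k)$-Lipschitz.

With $\lambda=(1+1/k)^{-1}$, define a non-expanding map of $(\mathbb R\oplus E)^{k+1}$ by
$$G_a(y_0,\dots,y_k)=(0,y_1',\dots,y_k'),\qquad y_t'=\lambda^tg_{t,a}(\lambda^{1-t}y_{t-1}).$$
Let $\bar G_a$ be $G_a$ followed by the projection onto the ball of radius $2A$ about $0$. Let $F=\{\bar G_a\}$, acting on this ball.

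Start from $y^0=((A,0),0,\dots,0)$ and use the commands for $w$. Empty slots stay empty, because $f_{t,\varnothing}(0)=0$. After $t$ layers, slot $t$ holds $\lambda^t(A,x_t)$, where $x_t$ is the workspace point after $t$ steps. The projection is never active.

After $k$ layers, the last slot holds $\lambda^k(A,x_R(w))$. Dividing all lengths by $8A$ gives a ball of diameter $1/2$ and proves (ii), with $c_1=\lambda^kR/(8A)$.

*Uniform entropy.* We estimate the entropies before this division. For every $y$ in the ball, the clock values $\tau_t$ of $\lambda^{1-t}y_{t-1}$ satisfy $\sum_t\operatorname{clip}(\tau_t/A)^2\le4e^2<30$. Hence, for every sample $S$, there is a finitely supported measure $\mu$ of mass at most one on local families such that
$$d_S(\bar G_a,\bar G_b)^2\le30\int|u_a-u_b|^2\,d\mu\qquad\text{for all }a,b.\tag{5}$$
One-point samples show that $F$ has $d_\infty$-diameter at most $C$. Since $|F|\le Q^L$, we get $\mathsf V_{\rm unif}(F)\le C\sqrt{LB}$.

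*Empirical entropy.* We count prefixes of large mass, as Sonoda et al. do for branching programs. Fix a decomposition and a word $\pi$ for each family in the support of $\mu$, and fix $j\ge0$. Call a word $\nu$ *heavy* if it is empty or if
$$\mu\{\pi\text{ begins with }\nu\}\ge16^{-j}.$$
There are at most $(L+1)16^j$ heavy words.

For a command $a$, record its longest heavy prefix $\nu$, the next $20$ letters, and its first $j$ letters, stopping at length $L$. There are at most $(L+1)16^jQ^{20+j}\le Q^{21+2j}$ records.

Suppose that $a$ and $b$ have the same record. By (a), $|u'_a-u'_b|\le C_04^{-j}$. By (b), $u''_a=u''_b$ unless $\pi$ is a prefix of $a$ or $b$ that is longer than $\nu$. Neither command has a heavy prefix of length $|\nu|+1$, so this exception has mass at most $2\cdot16^{-j}$. Now (5) gives $d_S(\bar G_a,\bar G_b)\le C4^{-j}$. Thus
$$\mathsf H_{\rm emp}(F,C4^{-j})\le(21+2j)\log Q.$$
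Together with the diameter bound, this gives $\mathsf V_{\rm emp}(F)\le C\sqrt B$. Dividing by $8A\asymp k$ proves (i). ∎

## C The optimal profiles

### C.1 Upper bounds

*Metric spaces.* Cover the layers in order at radius $\varepsilon/k$, each on the sample produced by the centres already chosen. The errors add, so
$$\log N(B(k,F),d_S,\varepsilon)\le\log(k+1)+k\,\mathsf H_{\rm emp}(F,\varepsilon/k).$$
Theorem 1(ii) of Sonoda et al. bounds $\hat{\mathfrak R}_S(\mathcal H_k)-\hat{\mathfrak R}_S(H)$ by
$$\frac{CL_H}{\sqrt n}\int_0^1\sqrt{\log N(B(k,F),d_S,\varepsilon)}\,d\varepsilon.$$
Substitution gives the three metric entries.

*Hilbertian spaces.* We use Talagrand's comparison theorem (Talagrand, 2014, Chapter 2). Let $d$ be the canonical metric of a centred Gaussian process, and suppose that a process $Z$ satisfies $\mathbb P(|Z_f-Z_g|>t)\le2e^{-t^2/(2d(f,g)^2)}$. Then $\mathbb E\sup_{f,g}|Z_f-Z_g|$ is at most $C$ times the expected supremum of the Gaussian process.

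Since $\mathbb EZ_{\rm id}=\hat{\mathfrak R}_S(H)$, Assumption 2 gives
$$\hat{\mathfrak R}_S(\mathcal H_k)\le\hat{\mathfrak R}_S(H)+\frac{CL_H}{\sqrt n}\,\mathfrak G_S(B(k,F)).$$
Each $\sup_{f\in F^j}\langle g,f(S)-S\rangle$ is $1$-Lipschitz in $g$. Gaussian concentration therefore yields
$$\mathfrak G_S(B(k,F))\le\max_{j\le k}\mathfrak G_S(F^j)+\sqrt{2\log(k+1)}.$$
Theorem 2 now gives the first two entries.

For the third, the choice $\delta=t^{-2/(2+q)}$ gives $\Psi(t)\le2t^{-(2-q)/(2+q)}$. Proposition 1, with $K_m\le m+1$, bounds each $\mathfrak G_S(F^j)$ by
$$s/2+Cks^{-(2-q)/(2+q)}.$$
Take $s=k^{(2+q)/4}$. This proves Theorem 1(i).

### C.2 From separated states to every learner

**Lemma 5.** Let $F$ be a finite class of non-expanding self-maps of a convex set $\mathcal Y\subset\ell_r$ of diameter at most $1/2$, where $r\in\{1,2\}$. Let $b_1,\dots,b_L$ divide $b_L$, and let $0<c_1\le1$. Suppose that $F^k(y^0)$ contains points $y(u)$, indexed by $u\in\prod_\ell\{\pm1\}^{b_\ell}$, with
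$$|y(u)-y(u')|\ge c_14^{-\ell}\qquad\text{whenever }u_\ell\ne u'_\ell.$$
Then $F$ extends, with no increase of its entropies, to a non-expanding class on a convex set of diameter at most $1$ in $\ell_r$. There are also a $1$-Lipschitz $h$ and a loss such that, for every $n\ge b_L$, the minimax excess risk relative to $h\circ F^k$ and $\sup_S\hat{\mathfrak R}_S(h\circ F^k)$ are both at least
$$\frac{c_1}{96}\sum_{\ell=1}^L4^{-\ell}\sqrt{\frac{b_\ell}n}.$$

*Proof. The output layer.* Take $\mathcal X=\operatorname{conv}\{e_p/4:p\le b_L\}\times\mathcal Y$, and let the layers fix the first factor. Put $c_0=c_1/3$ and $i(\ell,p)=\lceil pb_\ell/b_L\rceil$. Define
$$h(e_p/4,y(u))=c_0\sum_\ell4^{-\ell}u_{\ell,i(\ell,p)}.$$
For equal $p$, if $u$ and $u'$ first differ at level $\ell$, the values differ by at most $\frac83c_04^{-\ell}\le c_14^{-\ell}$. For different $p$, they differ by at most $2/9$, while the points are at least $\sqrt2/4$ apart. So $h$ is $1$-Lipschitz, and McShane's theorem extends it to $\mathcal X$.

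*The loss.* For $v\in\{\pm1\}^\ell$, let $t_v=\sum_{m\le\ell}4^{-m}v_m$, and put
$$D_\ell(t)=\sum_{v\in\{\pm1\}^\ell}v_\ell\operatorname{clip}\bigl(2-2\cdot4^\ell|t-t_v|\bigr).$$
The centres of one level are at least $2\cdot4^{-\ell}$ apart, so $|D_\ell|\le1$. Each bump of level $\ell+1$ is supported in the plateau of its parent. Therefore $D_\ell(t_v)=v_\ell$ for $v\in\{\pm1\}^L$, and the $2$-Lipschitz functions $4^{-\ell}D_\ell$ have nonzero slopes on disjoint sets.

Use labels $z\in\{\pm1\}^L$, encoded as real numbers, and the loss
$$(t,z)\mapsto\frac12-\frac{c_0}2\sum_\ell4^{-\ell}z_\ell D_\ell(t/c_0).$$
It is $1$-Lipschitz in $t$ and takes values in $[0,1]$.

*The distributions.* We use Assouad's method (Tsybakov, 2009, Chapter 2). Under $P_u$, the input is $\xi_p=(e_p/4,y^0)$ with $p$ uniform. Given $p$, the signs $z_\ell$ are independent with means $\alpha_\ell u_{\ell,i(\ell,p)}$, where $\alpha_\ell=\frac12\sqrt{b_\ell/n}\le\frac12$.

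The risk of any predictor $\varphi$ exceeds that of the network reaching $y(u)$ by
$$\frac{c_0}2\sum_\ell4^{-\ell}\alpha_\ell\,\mathbb E_p\bigl[1-u_{\ell,i(\ell,p)}D_\ell(\varphi(\xi_p)/c_0)\bigr].$$
Flipping one sign of $u_\ell$ changes the law of the data by relative entropy
$$\frac n{b_\ell}\,\alpha_\ell\log\frac{1+\alpha_\ell}{1-\alpha_\ell}\le\frac{4n\alpha_\ell^2}{b_\ell}=1.$$
By Pinsker's inequality, the total variation distance is below $3/4$. For uniformly random $u$ and any learner, each bracket therefore has mean at least $1/4$. The average excess risk is at least $\frac{c_1}{48}\sum_\ell4^{-\ell}\sqrt{b_\ell/n}$.

Finally, by symmetrization and contraction, empirical risk minimization over $h\circ F^k$ has expected excess risk at most $2\,\mathbb E\hat{\mathfrak R}_S(h\circ F^k)$. This gives the Rademacher bound. ∎

### C.3 Lower bounds

Since $h\circ F^k\subset\mathcal H_k$, it suffices to apply Lemma 5. In every case below, $b_L\le k^3$.

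*The first two Hilbertian entries.* Use Theorem 3, with its constant $C$ taken to be at least $1$. Here $\sum_\ell4^{-\ell}\sqrt{b_\ell}=L\sqrt{B/2}$ and $L\asymp\log k$.

- The choice $B=\lfloor k^2/(C^2L)\rfloor$ gives $\mathsf V_{\rm unif}(F)\le1$ and the profile $k\sqrt{\log k}$.
- The choice $B=\lfloor k^2/C^2\rfloor$ gives $\mathsf V_{\rm emp}(F)\le1$ and the profile $k\log k$.

Both choices satisfy $B\ge4L$ for large $k$.

*The other four entries.* We use the shift-and-write memory of Sonoda et al., without expansion. Let $\mathbb A$ be a field with $2^B\ge k$ elements, and put $\tilde e_a=k^{-1/r}e_a/4$. On $\mathcal Y=(\operatorname{conv}\{\tilde e_a:a\in\mathbb A\})^k$ with the $\ell_r$ norm, define
$$f_a(y_1,\dots,y_k)=(\tilde e_a,y_1,\dots,y_{k-1}).$$
These maps are non-expanding, and $\mathcal Y$ has diameter at most $1/2$. The entropy $\mathsf H_{\rm unif}(F,\delta)$ is at most $B$, and it vanishes for $\delta\ge k^{-1/r}$.

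Writing the words of a Reed–Solomon code of length $k$ gives $2^{B\lceil k/2\rceil}$ states at mutual distance at least $1/4$. Lemma 5 with $L=1$ and $c_1=1$ gives the lower bound $c\sqrt{Bk/n}$.

- With $r=1$ and $B=k^2$, we have $\mathsf V_{\rm emp}(F)\le\mathsf V_{\rm unif}(F)\le1$ and the profile $k^{3/2}$.
- With $B=\lfloor k^{q/r}\rfloor$, we have $\mathsf H_{\rm unif}(F,\delta)\le\delta^{-q}$. The profile is $k^{(1+q)/2}$ for $r=1$ and $k^{(2+q)/4}$ for $r=2$.

This proves Theorem 1(ii). ∎

### C.4 Proof of Corollary 1

Let $c$ be the constant of Theorem 1(ii). Choose large increasing depths $k_i$, $i\ge1$, with $\varepsilon_{k_i}\le c\,16^{-i}$. Let $(\mathcal X_i,F_i,h_i)$ be the corresponding examples; they satisfy $|h_i|\le2$.

In the orthogonal sum of the ambient spaces, take $\mathcal X=\prod_i8^{-i}\mathcal X_i$. Let $F$ be the product of the rescaled classes, and put $h(x)=\sum_i16^{-i}h_i(8^ix_i)$. Assumption 1 holds, and $h$ is $1$-Lipschitz.

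Cover the $i$th rescaled factor at radius $2^{-i}\delta$. For the entropy in question, this gives $\mathsf H(F,\delta)\le\sum_i\mathsf H(F_i,4^i\delta)$, and hence $\mathsf V(F)\le\sum_i4^{-i}\le1$.

At depth $k_i$, take a sample whose $i$th components form the sample of Theorem 1(ii), and fix the compositions in all other factors. Those factors add a fixed function to the output, which does not change the Rademacher complexity. Hence
$$\sqrt n\,\hat{\mathfrak R}_S(h\circ B(k_i,F))\ge c\,16^{-i}\Phi(k_i)\ge\varepsilon_{k_i}\Phi(k_i).\qquad∎$$
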